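# Spectral Sketches for Efficient Pairwise Sequence Alignment at Any Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the overlaps among long, error-prone DNA reads is one of the most expensive steps of genome assembly. The usual shortcut compares sketches made of hashed $k$-mers. At a constant error rate its guarantees degrade polynomially in the read length $L$, and they rely on idealised assumptions about the $k$-mer content of the genome. We show that $O(\log(L/\delta))$ Fourier coefficients per read suffice to detect and locate an overlap with probability $1-\delta$. This holds at any known constant rate of substitutions, insertions and deletions, and for every genome after a small random perturbation. It holds even inside repeats whose copies differ by much less than the error rate.

The proof has two ingredients. First, the covariance of the noise that sequencing errors add to the coefficients can be learned from the coefficients themselves. Second, most eigenvalues of this covariance are bounded, whatever the genome. We also obtain a subquadratic algorithm for finding all overlapping pairs. For uniformly random genomes, we show that the rate-distortion function of overlap estimation is $\Theta(\log(1/D))$ at every error rate. Its order was open even for error-free reads.

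## 1 Introduction

Genome assembly from long reads starts by deciding which reads overlap. Aligning every pair is too slow, so practical tools compress each read into a short *sketch* and align only the pairs whose sketches look alike [2, 3]. The standard sketch is built from min-hashes. Let $\mathcal K(X)$ be the set of $k$-mers of a read $X$, and let $h(X)$ be the smallest value that a random hash function takes on this set. Then

$$\mathbb P[h(X)=h(Y)]=\frac{|\mathcal K(X)\cap\mathcal K(Y)|}{|\mathcal K(X)\cup\mathcal K(Y)|},$$

and the collision rate over many hash functions is used as a proxy for the overlap.

This proxy faces two difficulties. The first is that real genomes have skewed composition and many repeats, so reads from different places collide. Baharav et al. [4] described these spurious collisions by a rank-one model. Kamath, Baharav and Shomorony [1] derived confidence intervals for that model and used them to spend hash comparisons adaptively. The model is a postulate about the collisions, however, and is not derived from a model of genomes and reads.

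The second difficulty is noise. An informative $k$-mer has length of order $\log L$, so at a constant error rate it survives with probability $L^{-\Theta(1)}$. Shomorony and Kamath [5] asked for the number $B(D)$ of sketch bits needed to estimate the overlap fraction with mean squared error $D$. For error-free reads of a uniformly random genome they proved

$$\Omega(\log(1/D))\le B(D)\le O(\log^2(1/D)). \tag{1}$$

Their upper bound tolerates a substitution rate of $O(1/\log L)$. At a constant rate it acquires a factor polynomial in $L$, and it does not cover insertions or deletions (indels).

We address both difficulties with a sketch that uses no $k$-mers.

**Main contributions:** All results hold for any fixed memoryless error rates that leave a read positively correlated with the genome.

1. For overlaps of at least a fixed fraction of the read, a sketch of $O((\log(L/\delta)+1/\eta)\log L)$ bits finds the overlap to within $\eta L$ letters with probability $1-\delta$ (Theorem 1). The genome may be any fixed sequence in which a small constant fraction of the bases has been resampled.
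2. For uniformly random genomes, $\Theta(\log(1/\eta)+\log(1/\delta))$ bits are necessary and sufficient (Theorem 2). This closes the gap in (1) and extends the answer to constant rates of substitutions and indels.
3. All overlaps among $n$ reads can be found in time $\tilde O(nL+n^{2-c})$ for some $c>0$. For uniformly random genomes the exponent can be taken arbitrarily close to $5/3$, regardless of the error rate (Theorem 3).

**Related work:** It is known that letter counts over long blocks of a *uniformly random* string are robust to indels. Daskalakis and Roch [6] and Ganesh and Zhang [7] used this in phylogenetics. Holden, Pemantle, Peres and Zhai [8] used it to align traces at any deletion probability. Theorem 2 is a frequency-domain refinement of their idea. Their correlation tests do not apply to skewed or repetitive genomes, which are the subject of Theorem 1.

Low frequencies also appear in recent work on trace reconstruction [9] and in time-series indexing [10]. Discounting the directions in which a small deformation moves a feature vector is the idea behind tangent distance [11]. Randomly perturbed worst-case strings were studied for edit distance in [12] and for trace reconstruction in [13].

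For worst-case strings, sketches that allow a shift [14] and Fourier sampling for streaming pattern matching [15] treat substitutions only. Exact edit distance sketches [16] grow at least linearly with the number of edits, which here is $\Theta(L)$. Assembly and seed-based alignment have been analysed for random genomes at sufficiently small error rates [17, 18]. Luria and Weinberger [19] studied optimal overlap detection and named both indels and sketching as open directions. Their reads have logarithmic length, which is shorter than ours. Theorem 3 combines our sketches with Euclidean locality-sensitive hashing [20] and with G. Valiant's correlation search [21].

**Outline of manuscript:** Section 2 defines the models. Section 3 develops the estimator and proves the main theorem from three lemmas. Section 4 gives the results on optimal sketch size and on finding all overlaps. The remaining proofs are in the appendices.

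## 2 Genome and Read Models

We write purines as $+1$ and pyrimidines as $-1$, and use no other information about the bases.

**Genome:** A random sequence $(G_t)_{t\in\mathbb Z}$ of signs is *$\sigma$-diverse* if, possibly after conditioning on an auxiliary random variable, its letters are independent and

$$\sum_{t\in T}\operatorname{Var}(G_t)\ge\sigma|T|\quad\text{for every interval }T\text{ with }|T|\ge\sqrt L. \tag{2}$$

We work under this conditioning and write $m_t=\mathbb E G_t$. The means $m_t$ are otherwise arbitrary, and are unknown to the algorithm. Examples are:

- any fixed genome in which each base is resampled uniformly with probability $\sigma$;
- a Markov chain of fixed order $r$ with transition probabilities bounded away from zero, for a suitable $\sigma$ (condition on the positions not divisible by $r+1$);
- the *uniform* genome, where all $m_t=0$.

**Sequencing errors:** A read $X$ has a fixed starting position $s_X$. Each position $t\ge s_X$ emits a word determined by a pair $(\xi_t,I_t)$, where $\xi_t\in\{-1,0,1\}$ and $I_t\ge0$ is a bounded integer. The word consists of the letter $\xi_tG_t$, omitted if $\xi_t=0$, followed by $I_t$ independent uniform letters. The pairs are i.i.d., independent of the genome, and independent across reads. The read is the first $L$ letters emitted.

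Let $N_t\le N_{\max}$ be the length of the word and $U_t$ the sum of its letters. Put

$$\rho=\mathbb E\xi_t,\quad \mu=\mathbb EN_t,\quad \nu_1=\operatorname{Var}\xi_t+\mathbb EI_t,\quad \nu_2=\operatorname{Cov}(\xi_t,N_t),\quad \nu_3=\operatorname{Var}N_t .$$

Our only assumption on the error rates is $\rho>0$. Note that $\rho\le\mu$ and $\nu_2^2\le\nu_1\nu_3$.

**Overlap estimation:** Two reads have *offset* $\tau=\mu(s_Y-s_X)/L$ and *overlap fraction* $\theta=\max(1-|\tau|,0)$. Fix $\theta_0\in(0,1)$ and let $\eta,\delta\in(0,1/2]$. Each read is sketched separately. From the two sketches, a decoder outputs a number $\hat\tau$ or "none". The scheme is *$(\eta,\delta)$-accurate* if, for all starting positions, both of the following hold with probability at least $1-\delta$:

- if $\theta\ge\theta_0$, a number is output;
- any number that is output satisfies $|\hat\tau-\tau|\le\eta$.

**Model identifiability:** The decoder knows the five channel parameters above. Some such knowledge is unavoidable. Even without indels, reads from two independently mutated copies of a uniform string have the same law as reads from a single copy at a higher error rate.

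Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the channel, $\sigma$ and $\theta_0$. The large integer $C_0$ is chosen after them. Logarithms are natural, matrix norms are operator norms, and running times count arithmetic operations on real numbers.

## 3 Spectral Estimators

Identify a read with the 1-periodic step function $X(u)=X_{\lfloor Lu\rfloor}$, $u\in[0,1)$. Set

$$\Lambda=\log(L/\delta),\qquad d=\lceil C_0(\Lambda+1/\eta)\rceil,\qquad K=C_0d .$$

The **sketch** of $X$ consists of the coefficients $\hat X(f)=\int_0^1X(u)e^{-2\pi \mathrm i fu}du$ for $0\le f<2K$, each rounded to within $L^{-2}$. From the rounded values and their conjugates, the decoder forms the real function

$$\tilde X(u)=\sum_{|f|<2K}\min(1,\,2-|f|/K)\,\hat X(f)e^{2\pi \mathrm i fu}.$$

The decoder compares a prefix of $Y$ with windows of $X$. Let $J=[0,\theta_0/2]$. Let $w$ be the indicator of $[\theta_0/8,3\theta_0/8]$ convolved with $d+1$ centred uniform densities, each of width $\theta_0/(8d+8)$. Then $0\le w\le1$, the support of $w$ lies in the interior of $J$, and $w=1$ on an interval of length $\theta_0/8$. Differentiating $j$ of the factors gives $|w^{(j)}|\le(32d/\theta_0)^j$ for $j\le d$. Define

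$$\Psi(u)=w(u)\,(\cos2\pi ju,\ \sin2\pi ju)_{j=1}^d\in\mathbb R^{2d},\qquad F=40d/\theta_0 .$$

By the Leibniz rule, for $0\le j\le d$ and every unit vector $\mathbf x$,

$$\|\mathbf x^T\Psi^{(j)}\|_{L^2}\le F^j,\qquad \sup_u\|\Psi^{(j)}(u)\|\le\sqrt d\,F^j. \tag{3}$$

A *window* is a multiple $v$ of $1/L$ in $[0,1-\theta_0/2]$. Its feature vector is

$$\mathbf a_X(v)=\sqrt L\int_J\tilde X(u+v)\Psi(u)\,du .$$

For a uniform genome one could simply correlate $\mathbf a_X(v)$ with $\mathbf a_Y(0)$. In general this fails. The means $m_t$ can contribute a term of size $\sqrt L$, which all copies of a repeat share. Indels displace this term at random, creating noise whose variance in some directions is of order $d^2$. The signal that separates two copies has variance only of order one per direction.

We therefore test whether $\mathbf a_X(v)-\mathbf a_Y(0)$ is as small as sequencing errors alone would make it. This requires the noise covariance. For a bounded function $h$ on $J$ and $u\ge0$, let $\mathbf b_h(u)=\int_{J\cap[u,\infty)}h\Psi'$, and put

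$$\Sigma[h]=\int_J\Big(\frac{\nu_1}{\mu}\Psi\Psi^T+\frac{\nu_2}{\rho}\,h\,(\Psi\mathbf b_h^T+\mathbf b_h\Psi^T)+\frac{\nu_3}{\mu}\mathbf b_h\mathbf b_h^T\Big)du. \tag{4}$$

Here $h$ stands for the local composition of the read. The vector $\mathbf b_h(u)$ describes the effect of an indel at $u$, which moves all later letters. If $\nu_3=0$, then $N_t=\mu$ and $\nu_2=0$, and all terms and claims involving $\mathbf b_h$ are dropped below. The test statistic is

$$Q(\Delta,H)=\frac{\Delta^TH^{-1}\Delta+\operatorname{tr}H^{-1}}{2d}.$$

> **Algorithm 1** Spectral estimation of the offset
>
> 1. **Input:** the sketches of $X$ and $Y$, and a threshold parameter $\alpha$
> 2. **for** each window $v$ **do**
> 3. $\quad\Delta(v)\gets\mathbf a_X(v)-\mathbf a_Y(0)$
> 4. $\quad H(v)\gets I+\Sigma[\tilde X(\cdot+v)]+\Sigma[\tilde Y]$
> 5. $\quad$**if** $H(v)\succ0$ and $Q(\Delta(v),H(v))\le1+2\alpha$ **then return** $v$
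> 6. Repeat lines 2–5 with $X$ and $Y$ exchanged, returning $-v$
> 7. **return** "none"

**Theorem 1.** *Fix a channel with $\rho>0$, and fix $\sigma>0$ and $\theta_0\in(0,1)$. There are constants $\alpha$ and $C_0$ such that, whenever $L\ge K^6$, Algorithm 1 is $(\eta,\delta)$-accurate for every $\sigma$-diverse genome. The sketch has*

$$O\big((\log(L/\delta)+1/\eta)\log L\big)$$

*bits and is computed in time $O(L\log L)$. A pair of sketches can be decoded in time $\operatorname{poly}(K)$.*

The rest of this section states three lemmas and deduces the theorem. We assume $L\ge K^6$ throughout.

Let $\phi(s)$ be the number of letters emitted for $X$ by positions $s_X,\dots,s-1$. A window $v$ *starts at* $s\ge s_X$ if $0\le Lv-\phi(s)\le N_{\max}$. Every window starts at some position. Given $s$, put $u_t=\mu(t-s)/L$, and let $h_s$ equal $\rho m_t/\mu$ on $[u_t,u_{t+1})$. Define

$$\mathbf z_{X,s}=\frac1{\sqrt L}\sum_{t:\,0\le u_t<1}\Big(U_t\Psi(u_t)+(N_t-\mu)\mathbf b_{h_s}(u_t)\Big).$$

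The first lemma, proved in Appendix A, replaces each feature vector by this sum of independent vectors.

**Lemma 1.** *Let $\kappa=C\sqrt{\Lambda/L}$. With probability at least $1-\delta/4$, whenever a window $v$ starts at $s$,*

*(a) $|v-\mu(s-s_X)/L|\le\kappa$;*

*(b) $\big|\int_0^u(X(\cdot+v)-h_s)\big|\le\kappa$ for all $u\in J$;*

*(c) $\big\|\sqrt L\int_JX(\cdot+v)\Psi-\mathbf z_{X,s}\big\|\le C\sqrt\Lambda$.*

Let $\Sigma_s=\mathbb E\operatorname{Cov}(\mathbf z_{X,s}\mid G)$ be the covariance due to sequencing errors. Part (c) of the next lemma, proved in Appendix B, says that no genome can make more than a small fraction of the directions very noisy.

**Lemma 2.** *For every $s$, with sums over $0\le u_t<1$,*

*(a) $\|\Sigma_s-\Sigma[h_s]\|\le Cd^3/L$ and $\|\Sigma_s\|\le Cd^2$;*

*(b) $L^{-1}\sum_t\Psi(u_t)\Psi(u_t)^T\preceq CI$ and $L^{-1}\sum_t\mathbf b_{h_s}(u_t)\mathbf b_{h_s}(u_t)^T\preceq C(I+\Sigma_s)$;*

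*(c) for $1\le k\le d$, there is a subspace of codimension at most $k$ on which $\mathbf x^T\Sigma_s\mathbf x\le C(d/k)^2\|\mathbf x\|^2$.*

The last lemma, proved in Appendix C, shows that the discarded frequencies are needed neither for the features nor for the covariance. Call a 1-periodic function $r$ *high-pass* if $|r|\le4$ and $\hat r(f)=0$ for $|f|\le K$.

**Lemma 3.** *Let $r$ be high-pass.*

*(a) $\|\int_Jr\Psi\|\le4/L$.*

*(b) Let $g=h_s+r+e$ on $J$, where $|g|\le4$ and $|\int_0^ue|\le\varepsilon\le F^{-2}$ for all $u\in J$. Then*

$$\pm(\Sigma[g]-\Sigma[h_s])\preceq C(F^2\varepsilon+F/K)(I+\Sigma[h_s]).$$

We also use Talagrand's convex concentration inequality [22]. Suppose $Z$ consists of independent blocks of Euclidean norm at most $b$, and $f$ is convex and $\ell$-Lipschitz. Then $f(Z)$ differs from its median by more than $t$ with probability at most $4\exp(-t^2/(16b^2\ell^2))$. For $f\ge0$, integrating this bound puts the median within $8b\ell$ of $(\mathbb Ef^2)^{1/2}$. Hence, for any matrix $A$, vector $\mathbf y$ and $\lambda\ge1$,

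$$\mathbb P\Big(\big|\,\|\mathbf y+AZ\|-(\mathbb E\|\mathbf y+AZ\|^2)^{1/2}\big|>Cb\|A\|\sqrt\lambda\Big)\le e^{-\lambda}. \tag{5}$$

*Proof of Theorem 1.* The running times are verified in Appendix F. By symmetry it suffices to analyse lines 2–5.

*The mean of the ideal statistic.* Fix $s\in[s_X,s_X+2L/\mu]$ and put

$$\mathbf z=\mathbf z_{X,s}-\mathbf z_{Y,s_Y},\qquad H_s=I+\Sigma_s+\Sigma_{s_Y},\qquad \mathbf e_t=\Psi\Big(\frac{\mu(t-s)}L\Big)-\Psi\Big(\frac{\mu(t-s_Y)}L\Big).$$

Given $G$, the two reads are independent and $\mathbf z$ has mean $\rho L^{-1/2}\sum_tG_t\mathbf e_t$. The law of total covariance gives

$$\operatorname{Cov}(\mathbf z)=H_s-I+\Gamma,\qquad \Gamma=\frac{\rho^2}L\sum_t\operatorname{Var}(G_t)\,\mathbf e_t\mathbf e_t^T .$$

Therefore

$$\mathbb EQ(\mathbf z,H_s)=1+\chi_s,\qquad \chi_s=\frac{\operatorname{tr}(H_s^{-1}\Gamma)+\|H_s^{-1/2}\mathbb E\mathbf z\|^2}{2d}.$$

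If $s=s_Y$, then every $\mathbf e_t$ vanishes and $\chi_s=0$.

*The gap.* Call $s$ *far* if $\mu|s-s_Y|/L\ge\eta/2$. Suppose $s$ is far, and let $u,u'$ be the two arguments in $\mathbf e_t$. Then

$$\|\mathbf e_t\|^2=d\big(w(u)^2+w(u')^2\big)-2w(u)w(u')\sum_{j=1}^d\cos2\pi j(u-u').$$

If both weights are nonzero, then $\eta/2\le|u-u'|\le1/2$. The cosine sum is then at most $1/|\sin\pi(u-u')|\le1/\eta\le d/2$. In all cases, $\|\mathbf e_t\|^2\ge d\,w(u')^2/2$. Applying (2) to the interval where $w(u')=1$ gives $\operatorname{tr}\Gamma\ge cd$. Lemma 2(b) gives $\|\Gamma\|\le C$.

By Lemma 2(c) and the Courant–Fischer theorem, at most $2k$ eigenvalues of $H_s$ exceed $C(d/k)^2$. Computing the trace in an eigenbasis of $H_s$, we get

$$\operatorname{tr}(H_s^{-1}\Gamma)\ge\frac{\operatorname{tr}\Gamma-2k\|\Gamma\|}{C(d/k)^2}.$$

Take $k=\lfloor c'd\rfloor$ for a small constant $c'$. The right side is then at least a constant times $d$. So there is $\alpha\in(0,1)$, independent of $C_0$, with $\chi_s\ge4\alpha$ for every far $s$.

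*Concentration.* For each $t$, collect the variables $U_t,N_t$ of both reads into one block. These blocks are independent and bounded. The quantity $\sqrt{2d\,Q(\mathbf z,H_s)}$ is the norm of the vector $\big(H_s^{-1/2}\mathbf z,\ (\operatorname{tr}H_s^{-1})^{1/2}\big)$. This vector is an affine function of the blocks, and its linear part has norm at most $C$ by Lemma 2(b). By (5) and a union bound, with probability at least $1-\delta/4$,

$$\big|\sqrt{Q(\mathbf z,H_s)}-\sqrt{1+\chi_s}\big|\le C\sqrt{\Lambda/d}\le C/\sqrt{C_0}\quad\text{for all }s\in[s_X,s_X+2L/\mu]. \tag{6}$$

Now let $\Delta$ be any vector and $H$ any symmetric matrix with

$$\|\Delta-\mathbf z\|\le C\sqrt\Lambda,\qquad \pm(H-H_s)\preceq(C/C_0)H_s. \tag{7}$$

Since $H_s\succeq I$, replacing $\mathbf z$ by $\Delta$ changes $\sqrt Q$ by at most $C/\sqrt{C_0}$. Replacing $H_s$ by $H$ multiplies $Q$ by $1\pm C/C_0$. For large $C_0$, it follows from (6) that $H\succ0$ and

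$$Q(\Delta,H)\le1+\alpha\ \text{ if }s=s_Y,\qquad Q(\Delta,H)\ge1+3\alpha\ \text{ if }s\text{ is far}. \tag{8}$$

*The decoder's statistic.* Assume that Lemma 1 holds for both reads, and let the window $v$ start at $s$. Before rounding, $\tilde X$ is the convolution of $X$ with the de la Vallée Poussin kernel. This kernel is twice one Fejér kernel minus another, so its $L^1$ norm is at most 3. Hence $\tilde X-X$ is a high-pass function plus a rounding error of size at most $1/L$, and $|\tilde X|\le4$. The same holds for $Y$.

Lemmas 1(c) and 3(a) now give the first half of (7) for $\Delta(v)$. Lemmas 1(b), 3(b) and 2(a) give the second half for $H(v)$, because $F^2\kappa+F/K+d^3/L\le C/C_0$.

If $0\le\tau\le1-\theta_0$, then $v=\phi(s_Y)/L$ is at most $1-\theta_0+\kappa$, by the drift bound (9) included in the event of Lemma 1. So it is a window starting at $s_Y$, and it passes the test by (8). Conversely, if $|v-\tau|>\eta$, then $s$ is far by Lemma 1(a), since $\kappa\le\eta/2$. Such a window fails the test.

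We used Lemma 1 for two reads and (6) for two orientations, so the total failure probability is at most $\delta$. ∎

**Remark 1.** Condition (2) was used only to reject wrong offsets. A true overlap passes the test with probability $1-\delta$ on every fixed genome, with no perturbation.

## 4 Leveraging spectral sketches for efficiency

### 4.1 Estimating overlaps with the fewest bits

For the uniform genome, a sparse set of frequencies suffices, and each coefficient needs only a constant number of bits on average.

**Theorem 2.** *Consider the uniform genome and any channel with $\rho>0$. Let $\lambda=\log(1/(\eta\delta))$, and let $L$ be at least a sufficiently large constant times $\lambda(\eta^{-2}+\lambda^2)$. There is a deterministic $(\eta,\delta)$-accurate sketch with $O(\lambda)$ bits. Every $(\eta,\delta)$-accurate sketch has at least $c\lambda-C$ bits, even if shared randomness is allowed.*

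The proof is in Appendix D. In the setting of [5], $L\to\infty$ and $\theta\in\{0\}\cup[\theta_0,1]$. Estimate $\theta$ by $\max(1-|\hat\tau|,0)$, or by $0$ when the output is "none". The mean squared error is then at most $\eta^2+\delta$, so we take $\eta^2=\delta=D/2$. Conversely, two deterministic $B$-bit sketches allow at most $4^B$ estimates. Some $\theta\in[\theta_0,1]$ is at distance at least $c4^{-B}$ from all of them, as observed in [5]. This gives the following.

**Corollary 1.** *For every channel with $\rho>0$, including the error-free one, $B(D)=\Theta(\log(1/D))$ as $D\to0$.*

**Remark 2.** Consider the top-$k$ problem of [1] with $n$ candidate reads. Suppose the $k$-th largest overlap is at least $\theta_0$ and exceeds the next by $\epsilon$. Apply our theorems with $\eta=\epsilon/3$ and failure probability $\delta/n$. For long enough reads, Theorem 1 identifies the top $k$ from $O(\log(nL/\delta)+1/\epsilon)$ coefficients per read. Theorem 2 does so from $O(\log(n/(\epsilon\delta)))$ bits per read. These guarantees concern the true overlaps.

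### 4.2 Identifying all overlaps above a threshold

Consider $n$ reads with fixed starting positions. Call two reads *neighbours* if $|\tau|\le2$, and assume that each read has at most $\operatorname{polylog}(n)$ neighbours. This is a bound on the sequencing coverage. It does not limit the number of copies of a repeat. We write $\tilde O$ to hide factors polynomial in $\log(nL)$.

**Theorem 3.** *Fix $\eta$ and a channel with $\rho>0$. With probability $1-O(1/n)$, one can list all pairs with $\theta\ge\theta_0$, giving every listed pair an offset that is correct to within $\eta$, in the following time.*

*(a) For every $\sigma$-diverse genome, $\tilde O(nL+n^{2-c})$, provided $L$ is at least a sufficiently large constant times $\log^{14}n$.*

*(b) For the uniform genome and every fixed $\epsilon>0$, $\tilde O(nL+n^{5/3+\epsilon})$, provided $L$ exceeds a sufficiently large power of $\log n$.*

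For part (a), we first group windows whose noise covariances nearly agree. Inside a group, (8) becomes a gap between Euclidean distances, to which locality-sensitive hashing applies. The proof is in Appendix E.

## 5 Discussion

Neither a high indel rate nor a skewed, repetitive genome prevents overlap detection from polylogarithmic sketches. As in the rank-one approach [1, 4], some measurements are less reliable than others, and the estimator learns which. Here the reliabilities are derived from the sequencing process, and most directions are provably reliable.

For constant $\eta$ and $\delta\le1/L$, the lower bound of Theorem 2 shows that Theorem 1 is optimal up to a factor $O(\log L)$. We do not know whether this factor can be removed, or whether $1/\eta$ can be replaced by $\log(1/\eta)$ for all diverse genomes. The results are asymptotic. We have not optimised the constants or the required read lengths, and we make no empirical claims. Errors that depend on the sequence context are outside our model.

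# Appendices

## A Proof of Lemma 1

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/8$, every $t\in[s_X,s_X+4L/\mu]$ satisfies

$$|\phi(t)-\mu(t-s_X)|\le C\sqrt{L\Lambda},\qquad \Big|\sum_{s_X\le t'<t}(U_{t'}-\rho m_{t'})\Big|\le C\sqrt{L\Lambda}. \tag{9}$$

Assume (9). Since $\phi$ is nondecreasing, a window can only start at some $s\le s_X+2L/\mu$, and (a) follows.

For (b), let $u_t\le u<u_{t+1}$. The first $\lfloor Lu\rfloor$ letters of the window coincide with the words of $s,\dots,t-1$, apart from $C\sqrt{L\Lambda}$ letters. These words sum to $\rho\sum_{s\le t'<t}m_{t'}=L\int_0^{u_t}h_s$, up to $C\sqrt{L\Lambda}$. Dividing by $L$ gives (b).

For (c), let $W_t=\sum_{s\le t'<t}(N_{t'}-\mu)$, so that $|W_t|\le C\sqrt{L\Lambda}$. Relative to the window, the letters of word $t$ lie at $u_t+W_t/L+O(1/L)$. Only words with $0\le u_t<1$ can meet the support of $\Psi$. Taylor's theorem and (3) give

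$$\sqrt L\int_JX(\cdot+v)\Psi=L^{-1/2}\sum_tU_t\Psi(u_t)+L^{-3/2}\sum_tU_tW_t\Psi'(u_t)+O(d^{5/2}\Lambda/\sqrt L),$$

where the error is in Euclidean norm.

We replace $U_t$ by $\rho m_t$ in the second sum. Under (9), the difference is $L^{-3/2}$ times

$$\sum_t(U_t-\rho m_t)\,W_t\,\mathbb 1\{|W_t|\le C\sqrt{L\Lambda}\}\,\Psi'(u_t).$$

For fixed $s$, each coordinate of this sum is a martingale with $O(L)$ increments of size at most $Cd\sqrt{L\Lambda}$. Apply Azuma's inequality and a union bound over $s$ and the coordinates. With probability at least $1-\delta/8$, all these sums have norm at most $Cd^{3/2}L\Lambda$.

Exchanging the order of summation in what remains gives

$$L^{-3/2}\sum_t\rho m_tW_t\Psi'(u_t)=L^{-1/2}\sum_{t'}(N_{t'}-\mu)\cdot\frac\rho L\sum_{t>t'}m_t\Psi'(u_t).$$

The last factor is a Riemann sum for $\mathbf b_{h_s}(u_{t'})$, with error $O(d^{5/2}/L)$. The total error in (c) is thus at most $Cd^{5/2}\Lambda/\sqrt L$. This is at most $C\sqrt\Lambda$, because $L\ge d^6$ and $\Lambda\le d$. ∎

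## B Proof of Lemma 2

Given $G$, we have $\operatorname{Var}U_t=\nu_1$, $\operatorname{Cov}(U_t,N_t)=\nu_2G_t$ and $\operatorname{Var}N_t=\nu_3$. Fix a unit vector $\mathbf x$, and write $\psi=\mathbf x^T\Psi$ and $b=\mathbf x^T\mathbf b_{h_s}$. Then

$$\mathbf x^T\Sigma_s\mathbf x=\frac1L\sum_t\big(\nu_1\psi^2+2\nu_2m_t\psi b+\nu_3b^2\big)(u_t).$$

This is a Riemann sum for $\mathbf x^T\Sigma[h_s]\mathbf x$. By (3), we have $|\psi|\le\sqrt d$, $|b|\le F$ and $|b'|\le|\psi'|\le\sqrt dF$. On each cell $[u_t,u_{t+1})$ the integrand is therefore $Cd^3$-Lipschitz, which gives the first claim of (a). Moreover,

$$\mathbf x^T\Sigma[h_s]\mathbf x\le C(1+\|b\|_{L^2}^2), \tag{10}$$

which gives the second.

The same Riemann sum estimate and $\|\psi\|_{L^2}\le1$ give the first claim of (b). Since $\nu_2^2\le\nu_1\nu_3$ and $|m_t|\le1$,

$$\nu_1\psi^2+2\nu_2m_t\psi b+\nu_3b^2\ge\max\big(0,\ \tfrac12\nu_3b^2-\nu_1\psi^2\big). \tag{11}$$

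Summing (11) gives the second claim of (b).

For (c), cut $J$ into $k$ equal intervals, and require $b$ to vanish at the left endpoint of each. These are $k$ linear conditions on $\mathbf x$. Under them, Cauchy–Schwarz on each interval gives $\|b\|_{L^2}\le\|b'\|_{L^2}/k\le F/k$. Now apply (10) and (a). ∎

## C Proof of Lemma 3

We use the Bohr–Favard inequality [23, Chapter 7]. If a bounded 1-periodic function has no frequencies in $[-K,K]$, then passing to its mean-zero antiderivative multiplies its supremum norm by at most $1/(4K)$. Hence the $j$-th such antiderivative $R_j$ of $r$ satisfies $|R_j|\le4(4K)^{-j}$.

Fix a unit vector $\mathbf x$. Write $\psi=\mathbf x^T\Psi$, $h=h_s$, and $b_f=\mathbf x^T\mathbf b_f$ for any function $f$. For large $C_0$ we have $F\le K$ and $d\ge\log L$.

(a) Integrating by parts $d$ times gives

$$\Big|\int r\psi\Big|=\Big|\int R_d\psi^{(d)}\Big|\le4\Big(\frac F{4K}\Big)^d\le\frac4L .$$

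(b) Put $\gamma=F^2\varepsilon+F/K\le2$ and $E(u)=\int_0^ue$. For $u\in J$, integration by parts gives

$$b_e(u)=-E(u)\psi'(u)-\int_u^{\theta_0/2}E\psi'',$$

$$b_r(u)=\sum_{j=1}^{d-1}(-1)^jR_j(u)\psi^{(j)}(u)+(-1)^{d-1}\int_u^{\theta_0/2}R_{d-1}\psi^{(d)} .$$

By (3), $\|b_e\|_{L^2}\le2F^2\varepsilon$ and

$$\|b_r\|_{L^2}\le4\sum_{j\ge1}\Big(\frac F{4K}\Big)^j+4F\Big(\frac F{4K}\Big)^{d-1}\le\frac{CF}K .$$

Thus $\|b_g-b_h\|_{L^2}\le C\gamma$. The third term of (4), evaluated at $\mathbf x$, therefore changes by at most $C\gamma(1+\|b_h\|_{L^2})$.

For the middle term, $g-h$ is the derivative of $E+R_1$, and $b_h'=-h\psi'$. So

$$\int g\psi b_g-\int h\psi b_h=\int g\psi(b_g-b_h)-\int(E+R_1)(\psi'b_h-h\psi\psi').$$

Since $|E+R_1|\le\varepsilon+1/K$, this is also at most $C\gamma(1+\|b_h\|_{L^2})$ in absolute value. Finally, integrating (11) gives $1+\|b_h\|_{L^2}\le C(1+\mathbf x^T\Sigma[h]\mathbf x)$. ∎

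## D Proof of Theorem 2

**The sketch.** At the cost of constant factors, assume $\eta\le\theta_0$. In this appendix set

$$\gamma=\frac{\rho^2\theta_0}{10\mu},\qquad d=\lceil C_0\lambda\rceil,\qquad M=\max\big(d,\lceil4/(\gamma\eta)\rceil\big).$$

For a set $\mathcal F\subseteq\{1,\dots,M\}$ of size $d$, let $\Phi(u)=d^{-1}\sum_{f\in\mathcal F}\cos\pi fu$. This function is $\pi M$-Lipschitz, and $\Phi(0)=1$. We fix $\mathcal F$ so that

$$|\Phi(u)|\le\gamma\quad\text{for }\eta/2\le|u|\le2-\eta/2. \tag{12}$$

Such a set exists. On this range, the average over all $M$ frequencies is at most $2/(M\eta)\le\gamma/2$ in absolute value. By Hoeffding's inequality for sampling without replacement, a random set has positive probability of matching that average to within $\gamma/4$ on a grid of spacing $\gamma/(4\pi M)$. The Lipschitz bound handles the remaining points.

Let $\mathbf y_X(f)=L^{-1/2}\sum_{i<L}X_ie^{-\pi\mathrm ifi/L}$ for $f\in\mathcal F$. By Parseval's identity on $\mathbb Z_{2L}$, the map $X\mapsto\mathbf y_X$ has norm at most $\sqrt2$. If $\|\mathbf y_X\|\le2\sqrt d$, the sketch records the real and imaginary parts, rounded to multiples of $\gamma/5$ and written in unary. This takes $O(d)$ bits by Cauchy–Schwarz. Otherwise the sketch is a fixed string. Define

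$$R(v)=\frac1d\operatorname{Re}\sum_{f\in\mathcal F}\mathbf y_X(f)\overline{\mathbf y_Y(f)}\,e^{\pi\mathrm ifv}.$$

The decoder evaluates this with the rounded vectors, on a grid of spacing $\gamma/(2\pi M)$ in $|v|\le1-\theta_0/2$. It outputs a grid point where the value is at least $5\gamma$, if there is one.

**Accuracy.** Condition on the pairs $(\xi_t,I_t)$ of both reads. Each read is now a signed selection of distinct coordinates from one vector of independent uniform signs. Let $T$ be the set of genome positions copied into both reads, and let $i_t,j_t$ be their positions in $X$ and $Y$. Then $|T|\le L$, and the conditional mean is

$$\mathbb ER(v)=\frac1L\sum_{t\in T}\xi_t^X\xi_t^Y\,\Phi\Big(v-\frac{i_t-j_t}L\Big). \tag{13}$$

Let $\kappa=C\sqrt{\lambda/L}$. The assumption on $L$ gives $\kappa\le\gamma/(2\pi M)$. With probability at least $1-\delta/2$,

$$\Big|\frac{i_t-j_t}L-\tau\Big|\le\kappa\ \text{ for all }t\in T,\qquad \Big|\frac1L\sum_{t\in T}\xi_t^X\xi_t^Y-\frac{\rho^2\theta}\mu\Big|\le\kappa .$$

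The first bound is Hoeffding's maximal inequality for the word lengths. The same inequality shows that the stretch covered by both reads differs from $[s_X,s_X+L/\mu)\cap[s_Y,s_Y+L/\mu)$ in $O(\sqrt{\lambda L})$ positions. Hoeffding's inequality on this fixed interval gives the second bound.

By (12) and (13), $|\mathbb ER(v)|\le\gamma$ at every grid point with $|v-\tau|>\eta$. If $\theta\ge\theta_0$, then at the grid point nearest $\tau$ every value of $\Phi$ in (13) is within $\gamma$ of 1, so $\mathbb ER(v)\ge8\gamma$.

By polarisation, $4dR(v)$ is a difference of two squared norms of linear images of the sign vector. Both maps have norm at most $C$, and both images have mean squared norm at most $4d$. Also $\mathbb E\|\mathbf y_X\|^2=\mathbb E\|\mathbf y_Y\|^2=d$. Apply (5) and a union bound over the $O(M)$ grid points. For large $C_0$, with probability at least $1-\delta/2$, both vectors have norm at most $2\sqrt d$ and

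$$|R(v)-\mathbb ER(v)|\le C\sqrt{\log(M/\delta)/d}\le\gamma \tag{14}$$

at every grid point. Rounding changes $R$ by at most $\gamma$. So wrong offsets score at most $3\gamma$, while a true overlap scores at least $6\gamma$.

**Lower bound.** Let the sketches have $B$ bits. For a fixed value of the shared randomness, let $q$ be the probability that the output lies in $[-1,1]$ when $\tau=0$. Some pair of sketches with such an output has probability at least $q4^{-B}$, and hence so does each of its two members. As $\tau\to\infty$, the reads become independent and their marginals are unchanged. In the limit this pair causes an error with probability at least $q^216^{-B}$. Since $\mathbb Eq\ge1/2$, Jensen's inequality gives $\delta\ge16^{-B}/4$.

Next, choose $\lfloor(1-\theta_0)/(4\eta)\rfloor$ attainable offsets in $[0,1-\theta_0]$ that are more than $2\eta$ apart. For fixed shared randomness there are at most $4^B$ outputs, and each is correct for at most one of these offsets. Averaging gives $4^B\ge\frac12\lfloor(1-\theta_0)/(4\eta)\rfloor$. Together the two bounds give $B\ge c\lambda-C$. ∎

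## E Proof of Theorem 3

Take $\delta=n^{-3}$, so that the events used above hold for all pairs with probability $1-O(1/n)$. We assume them. Every candidate pair is checked with the decoder of Theorem 1 in part (a), and of Theorem 2 in part (b). Each check takes time $\tilde O(1)$. It remains to generate few candidates that include all pairs with $\theta\ge\theta_0$.

### E.1 Diverse genomes

We use the notation of Section 3. The hypothesis gives $L\ge K^{14}$. A *prefix* is a window with $v=0$. A *true pair* consists of the prefix of a read $Y$ and a window of another read that starts at $s_Y$.

**Cells.** Give each window two descriptors:

1. the vector $\mathbf a_X(v)$, rounded to $d^{-1}\mathbb Z^{2d}$;
2. the integrals $\int_0^uX(\cdot+v')$ at $d^3$ equally spaced points $u\in J$, where $v'$ is $v$ rounded down to a multiple of $L^{-1/2}$.

Computing all descriptors takes time $\tilde O(nL)$. Partition the first by a randomly shifted grid of side $d^4$, and the second by one of side $d^{-3}$. The resulting pair of boxes is the window's *cell*.

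For a true pair, (7), (8) and $\|H_s\|\le Cd^2$ show that the first descriptors are at $\ell_1$ distance at most $Cd^2$. By Lemma 1(b), the second descriptors differ by at most $C\kappa$ in each coordinate. The pair is therefore separated with probability at most $C/d^2+C\kappa d^6\le1/10$.

For each read, keep one window for each combination of first descriptor and cell. Separately, keep all $n$ prefixes. Every coordinate of $\mathbf a_X(v)$ is a trigonometric polynomial of degree less than $2K$, bounded by $4\sqrt L$. Unless it is constant, it meets any rounding threshold at most $4K$ times. There are $\tilde O(\sqrt L)$ thresholds in all, and $\operatorname{poly}(K)$ that are relevant to any one box. The second descriptor changes at most $\sqrt L$ times.

Let cell $j$ contain $q_j$ kept windows and $p_j$ prefixes. The preceding counts give

$$\sum_jq_j=\tilde O(n\sqrt L),\qquad \max_jq_j=\tilde O(n),\qquad \sum_jp_j=n. \tag{15}$$

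**Search within a cell.** Choose one member of the cell. Let $g$ be the step function on $J$ whose integral linearly interpolates that member's second descriptor. Then $|g|\le1$. By Lemma 1(b), every member starting at $s$ satisfies $|\int_0^u(g-h_s)|\le Cd^{-3}$ on $J$.

Lemmas 3(b) and 2(a) now show that the single matrix $H=I+2\Sigma[g]$ satisfies (7) for every window and prefix of distinct reads in the cell. So does the difference $\Delta$ of their first descriptors. Put $r^2=2d(1+\alpha)-\operatorname{tr}H^{-1}$, which lies in $(0,4d]$. By (8),

- $\|H^{-1/2}\Delta\|^2\le r^2$ for a true pair;
- $\|H^{-1/2}\Delta\|^2\ge r^2+4\alpha d\ge(1+\alpha)r^2$ for distinct reads that are not neighbours.

We use Euclidean locality-sensitive hashing [20]. There is $\beta=\beta(\alpha)\in(0,1)$ such that, for every $r>0$ and $p\ge1$, some random hash function has the following properties. It can be evaluated in time $\operatorname{poly}(d,\log 2p)$. Points at distance at most $r$ collide with probability at least $cp^{-\beta}$. Points at distance at least $\sqrt{1+\alpha}\,r$ collide with probability at most $1/p$.

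In each cell $j$ that contains a prefix, multiply the first descriptors by $H^{-1/2}$ and apply $O(p_j^\beta)$ such functions, with $p=p_j$. Every collision between a window and a prefix gives a candidate pair. A true pair in the cell is found with probability at least $9/10$. For each function, a window meets at most one prefix of a non-neighbour in expectation, and $\tilde O(1)$ other prefixes.

By Hölder's inequality and (15), the expected cost is, up to polylogarithmic factors,

$$\sum_j(q_j+p_j)p_j^\beta\le(\max_jq_j)^\beta\Big(\sum_jq_j\Big)^{1-\beta}n^\beta+n^{1+\beta}=\tilde O\big(n^{1+\beta}L^{(1-\beta)/2}\big).$$

The weighted AM–GM inequality gives

$$n^{1+\beta}L^{(1-\beta)/2}\le nL+n^{(1+3\beta)/(1+\beta)},$$

and the last exponent is less than 2. Abandon the search if it exceeds ten times the bound on its expected cost. A given true pair is still found with probability at least $1/2$. Repeating $O(\log n)$ times with fresh grids and hash functions proves (a).

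### E.2 The uniform genome

Use the statistic $R$ of Appendix D with $\mathcal F=\{1,\dots,d\}$ and $M=d=\lceil\log^An\rceil$, for a large constant $A$. Suppose $L\ge Cd^2\log n$. Reads that are not neighbours share no genome letter, so (13) and (14) give $|R(v)|\le\varepsilon:=C\sqrt{(\log n)/d}$. A pair with $\theta\ge\theta_0$ has $R(v)\ge5\gamma$ at some grid point. Neither fact uses (12).

The values $R(v)$ are inner products in $\mathbb R^{2d}$ between $O(nd)$ vectors indexed by $(X,v)$ and $n$ vectors indexed by $Y$. We find the large ones by the method of Valiant [21]. Let $g=\lceil n^{1/3}\rceil$, and let $r$ be the least integer with $(5\gamma/\varepsilon)^r\ge100g$. For large $n$ we have $5\gamma/\varepsilon\ge(2d)^{1/2-1/A}$, so $(2d)^r\le n^{2/3+O(1/A)}$.

Split each family into groups of size at most $g$. In each group, add the $r$-th tensor powers of its vectors with independent random signs. One matrix product gives the inner products of all pairs of group sums. The matrix multiplication exponent is below $5/2$ [24], so these steps take time $n^{5/3+O(1/A)}$.

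Flag a pair of groups if its inner product is at least $(5\gamma)^r$ in absolute value. If it contains a value $R\ge5\gamma$, then at least one of the four choices of the two corresponding signs causes a flag. If it contains no neighbouring or identical reads, Chebyshev's inequality bounds the probability of a flag by $10^{-4}$.

Repeat $O(\log n)$ times, and keep the pairs of groups flagged in at least an eighth of the rounds. With probability $1-O(1/n)$, this keeps every overlapping pair and only $\tilde O(n)$ pairs of groups. They contain $\tilde O(ng^2)=\tilde O(n^{5/3})$ candidates. Taking $A$ large proves (b). ∎

## F Implementation Details for Algorithm 1

The coefficients $\hat X(f)$ are known multiples of the discrete Fourier coefficients of the read, so one fast Fourier transform computes the sketch.

The decoder need not scan all windows. The entries of $\Delta(v)$ and $H(v)$ are trigonometric polynomials in $v$ of degree at most $4K$. Their coefficients are polynomials of degree at most two in the sketches, with weights that are tabulated in advance. On the event in the proof of Theorem 1, $H(v)\succ0$ at every window. Line 5 is then equivalent to

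$$\Delta^T\operatorname{adj}(H)\Delta+\operatorname{tr}\operatorname{adj}(H)-2d(1+2\alpha)\det H\le0 .$$

The left side is a trigonometric polynomial of degree $O(dK)$, whose coefficients can be found by interpolation. Test $v=0$ directly, which also covers the case where this polynomial vanishes identically. For $v>0$, substitute the monotone variable $\cot\pi v$ and clear the positive denominator. This gives an ordinary polynomial of degree $O(dK)$, and Sturm's theorem counts its roots in any interval.

Now bisect the range of windows. An interval with no root is settled by a single evaluation. Only $O(dK)$ intervals per level contain a root, and there are $O(\log L)=O(K)$ levels. The total time is $\operatorname{poly}(K)$.
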